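# The Noise Threshold of the Blind Block Term Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A blind block term decomposition (BBTD) must find the diagonal blocks of a tensor without knowing their number or sizes. We determine how much noise it tolerates in a model with large blocks. The core has order $N\ge3$, side $n$, and a fixed number of cubical blocks with sides proportional to $n$. White Gaussian noise is added to the core, and each mode is then transformed by an unknown invertible matrix. Write the ratio of signal energy to noise energy as $\beta/\sqrt{(N-1)n^{N-2}}$, with $\beta$ fixed and $n\to\infty$.

1) For every $\beta>1$, a polynomial time method finds the number of blocks and an estimate correlated with them. Given a lower bound on the relative block sizes, it also estimates these sizes consistently. The core must satisfy an expansion condition, which holds for suitably normalized Gaussian blocks.

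2) For $\beta<1$, with such Gaussian blocks and random orthogonal factors, polynomials of degree up to $cn^2$ cannot separate the tensor from noise. With two equal blocks and $N\in\{3,4,5\}$, no method can reliably detect the blocks or correlate with them.

3) In the same random model with $R$ equal blocks, the limit of detection by unrestricted methods is $\beta^2\asymp R^{1-N}$. For large $R$ this is strictly below the limit for low degree polynomials.

## 1 Introduction

The block term decomposition (De Lathauwer 2008) expresses a tensor through a block diagonal core and one factor matrix per mode. In source separation the blocks describe independent groups of sources, whose number and sizes are seldom known in advance. Cai and Li (2021) formulated the resulting blind problem and solved its exact version for factors of full column rank. They take a generic solution of a linear system, which up to transposes reads

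$$\mathcal T\times_1Z_1=\mathcal T\times_2Z_2=\cdots=\mathcal T\times_NZ_N,\tag{1}$$

and cluster the eigenvalues of the matrices $Z_a$.

Their last question concerns noisy data. They bound the off-block part of the computed core under the hypothesis that the eigenvalues already form separated clusters, and their experiments use relative noise of at most $10^{-3}$. This leaves open when the true structure can be found. To make the question precise, consider the model

$$\mathcal T=(\mathcal S+\mathcal G)\times_1A_1\cdots\times_NA_N,\tag{2}$$

where $\mathcal S$ is block diagonal, $\mathcal G$ has independent standard normal entries, and the $A_a\in\mathbb R^{n\times n}$ are invertible. For orthogonal $A_a$ this is a block term decomposition plus white noise. Let $\theta$ be the ratio of signal energy to noise energy. Under the assumptions of Section 2, the critical value turns out to be

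$$\theta_*=\frac1{\sqrt{(N-1)\,n^{N-2}}}.$$

For a third order tensor, the structure can thus be found when the noise carries almost $\sqrt{2n}$ times the energy of the signal.

**Related Work.** Noise in algebraic block diagonalization was analyzed by Maehara and Murota (2011), Cai and Li (2020, 2021) and Chandra et al. (2024). Those results are perturbation bounds and do not locate a threshold. Thresholds are known for signals of low multilinear rank (Richard and Montanari 2014; Zhang and Xia 2018). Our signal has full multilinear rank, and its unfoldings have asymptotically flat spectra.

The closest analogy is the Kesten–Stigum threshold for communities in graphs and hypergraphs (Decelle et al. 2011; Massoulié 2014; Mossel, Neeman, and Sly 2015; Angelini et al. 2015), together with the gap that appears for many communities (Banks et al. 2016). There the unknown is a partition of given coordinates. Here the coordinates are unknown too.

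The proofs borrow several ideas.

- Lancien and Youssef (2023) obtained the sharp norm bound for a single block of the noise operator used below. We need all blocks jointly, and they share the same random entries. For this we split the operator into creation and annihilation parts, as Bandeira et al. (2026) do for Gaussian matrices, and count indices as for graph matrices (Ahn, Medarametla, and Potechin 2016).
- The outlier calculation follows Baik, Ben Arous, and Péché (2005) and Benaych-Georges and Nadakuditi (2011).
- Balancing and its analysis by convexity come from Bürgisser et al. (2018) and Franks et al. (2021).
- The lower bounds use the low degree method (Kunisky, Wein, and Bandeira 2019; Bandeira et al. 2021) and the noise conditioning of Perry, Wein, and Bandeira (2020).

**Our Contribution.** We show that a balanced, symmetric form of (1) identifies the block structure whenever $\theta/\theta_*$ is a constant above one, for cores satisfying Assumption B and for all invertible factors. We determine the limiting distribution of the eigenvalues that are to be clustered. It yields the block sizes even when the clusters have merged. For Gaussian cores we prove that the constant in $\theta_*$ is optimal among low degree tests, and among all methods when there are two equal blocks and $N\le5$. For many equal blocks we prove that exhaustive search does strictly better.

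**Organization.** Section 2 sets up the problem. Sections 3 and 4 state the results above and below the threshold, and Section 5 discusses their scope. The proofs are in Appendices A and B.

**Notation.** Modes are denoted by $a,b,c$. We put $m=n^{N-2}$ and $\varepsilon=m^{-1/2}$, and abbreviate $\mathcal T\times_1B_1\cdots\times_NB_N$ to $[\![\mathcal T;B_a]\!]$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The normalized trace is $\tau$, so $\tau(I)=1$. The centered semicircle law of variance $v$ is $\mathrm{sc}(v)$, and $\boxplus$ is free additive convolution (Nica and Speicher 2006). Limits of random quantities are in probability, and "whp" means with probability tending to one. Implicit constants do not depend on $n$ or on the $A_a$.

## 2 Preliminary

Fix $N\ge3$, $R\ge1$, and positive proportions $p_1,\dots,p_R$ with sum one and minimum $p_{\min}$. Let $n\to\infty$ with all $p_rn$ integral. Split the coordinates into groups of sizes $p_rn$, with coordinate projectors $P_r$. The core $\mathcal S$ is block diagonal for this splitting in every mode. Fix $\beta>0$ and set $\theta=\beta\theta_*$.

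**Definition 1.** For $a\ne b$, let $T_1,\dots,T_m$ be the $n\times n$ slices of $\mathcal T$ with row mode $a$ and column mode $b$. Set

$$K^{ab}_{\mathcal T}(Z)=\frac1{nm}\sum_{k=1}^mT_kZT_k^T,\qquad \rho^a_{\mathcal T}=K^{ab}_{\mathcal T}(I).$$

The matrix $\rho^a_{\mathcal T}$ is the normalized Gram matrix of the mode-$a$ unfolding. We regard $K^{ab}_{\mathcal T}$ as an operator on symmetric matrices with the Frobenius inner product. On that space, $J(Z)=\tau(Z)I$ is the orthogonal projection onto the scalar matrices. Let $E$ be the orthogonal projection onto $\operatorname{span}\{P_r\}$.

**Assumption B.** The core $\mathcal S$ is independent of $\mathcal G$. For constants $C,\gamma>0$, whp and for all $a\neq b$,

$$\|\rho^a_{\mathcal S}\|\le C\theta,\qquad \|K^{ab}_{\mathcal S}-\theta E\|\le\theta n^{-\gamma}.$$

The assumption allows deterministic cores. It says that each block is an expander, hence far from splitting further, and has energy proportional to its side. It implies $\|\mathcal S\|_F^2/\|\mathcal G\|_F^2=(1+o(1))\theta$.

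**Definition 2.** A *Gaussian core* has independent entries, distributed as $N(0,\theta p_r^{1-N})$ in block $r$. Let $\mathbb P$ be the law of (2) with a Gaussian core and independent Haar orthogonal factors. Let $\mathbb Q$ be this law for $R=1$, under which the entries of $\mathcal T$ are independent $N(0,1+\theta)$ variables.

**Proposition 1.** *Gaussian cores satisfy Assumption B.*

**Definition 3.** Let $\mathscr H$ be the space of $N$-tuples of symmetric traceless matrices. The symmetric operator $X_{\mathcal T}$ on $\mathscr H$ is

$$(X_{\mathcal T}Z)_a=\sqrt{\frac m{N-1}}\;\sum_{b\ne a}(\mathrm{id}-J)K^{ab}_{\mathcal T}(Z_b).$$

Call $\mathcal T$ *balanced* if every $\rho^a_{\mathcal T}=I$. In that case, expanding the squares gives

$$\frac1{nm}\sum_{a<b}\|\mathcal T\times_aZ_a-\mathcal T\times_bZ_b\|_F^2=(N-1)\|Z\|_F^2-\sqrt{\frac{N-1}m}\,\langle Z,X_{\mathcal T}Z\rangle .$$

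So the top eigenvectors of $X_{\mathcal T}$ are the least squares solutions of (1) in $\mathscr H$. For the noiseless core, $(F,\dots,F)$ solves (1) whenever $F$ lies in the sphere

$$\mathscr F=\Big\{F=\sum_rf_rP_r:\ \tau(F)=0,\ \tau(F^2)=1\Big\}.$$

We address two questions.

**Q1** For which $\beta$ can the number, sizes and positions of the blocks be computed efficiently?

**Q2** What is possible for smaller $\beta$?

## 3 BBTD above the Threshold

This section answers Q1.

### 3.1 Computing a Solution

The method needs neither $R$ nor $\theta$. A constant $p_0\in(0,p_{\min}]$ is used in Step 4 only.

**Algorithm 1** (Balanced spectral BBTD)

1. Scale $\mathcal T$ to a tensor $\mathcal T'$ with $\|\mathcal T'\|_F^2=n^N$. While some mode has $\|\rho^a_{\mathcal T'}-I\|_F>1/m$, replace $\mathcal T'$ by $\mathcal T'\times_a(\rho^a_{\mathcal T'})^{-1/2}$. Record matrices $L_a$ with $\mathcal T'=[\![\mathcal T;L_a]\!]$.
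2. Let $\widehat R-1$ be the number of eigenvalues of $X_{\mathcal T'}$ above $2+1/\log n$. Stop if $\widehat R=1$. Otherwise write the largest eigenvalue as $\hat\beta+1/\hat\beta$ with $\hat\beta>1$.
3. Draw $(Z_1,\dots,Z_N)$ uniformly from the sphere of radius $\sqrt{Nn}$ in the span of the corresponding eigenvectors.
4. Clip the eigenvalues of $Z_1$ at $\pm(2+p_0^{-1/2})$. Compute the first $2\widehat R-1$ free cumulants of their empirical distribution, and subtract $\hat\beta^{-2}$ from the second. Convert back to moments and compute the $\widehat R$-point Gauss quadrature for them. Let $\hat p_r$ be its weights, in increasing order of the nodes.
5. Sort orthonormal eigenvectors of $Z_a$ by increasing eigenvalue. Cut them into consecutive groups $V_{a,r}$ of sizes $\hat p_rn$, rounded. Output the factor blocks $\widehat A_{a,r}=L_a^{-1}V_{a,r}$.

### 3.2 Recovery

We measure accuracy in the coordinates of the core. Let $\widehat P_{a,r}$ be the orthogonal projector onto the range of $A_a^{-1}\widehat A_{a,r}$, and put

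$$\mathrm{err}_a=1-\sum_r\tau(P_r\widehat P_{a,r}).$$

**Theorem 1.** *Let $\mathcal T$ follow (2) with arbitrary invertible factors, let Assumption B hold, and let $\beta>1$. Put $\alpha=\sqrt{1-\beta^{-2}}$.*

*(a) Whp, Step 1 stops after $O\big(nm^2(1+\sum_a\log\operatorname{cond}A_a)\big)$ updates, and $\widehat R=R$.*

*If $R\ge2$, then $\hat\beta\to\beta$, and there is a random $F=\sum_r f_rP_r$, uniform on $\mathscr F$, for which the following hold in every mode $a$.*

*(b) The cosine of the angle between $(L_aA_a)^{-1}Z_a(L_aA_a)$ and $F$ tends to $\alpha$. Given $F$, the eigenvalue distribution of $Z_a$ converges weakly to*

$$\Big(\sum_rp_r\delta_{\alpha f_r}\Big)\boxplus\mathrm{sc}(\beta^{-2}).\tag{3}$$

*(c) After relabeling, $\hat p_r\to p_r$ for every $r$. With $\operatorname{gap}(F)=\min_{r\ne s}|f_r-f_s|$,*

$$\mathrm{err}_a\le\frac{4}{(\beta^2-1)\operatorname{gap}(F)^2}+o(1).$$

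**Remark 1.** Counted in exact arithmetic operations and symmetric eigendecompositions, the cost is polynomial in $n$ and in the logarithms of the condition numbers. The error bounds do not depend on the condition numbers.

**Remark 2.** The gap is almost surely positive, and its law depends only on the $p_r$. So the bound in (c) tends to zero as $\beta$ grows. For $R=2$ the gap is at least $2$, which gives $\mathrm{err}_a\le1/(\beta^2-1)+o(1)$. For $\beta$ near one, (3) is close to a semicircle and the bound on $\mathrm{err}_a$ is vacuous. The number and relative sizes of the blocks are still recovered.

## 4 BBTD below the Threshold

This section answers Q2 for the law $\mathbb P$ with $R\ge2$. By Theorem 1(a), the statistic $\widehat R$ distinguishes $\mathbb P$ from $\mathbb Q$ whp when $\beta>1$.

**Theorem 2.** *For all $N\ge3$, all proportions and all $\beta<1$, there are $c,C>0$ such that, for large $n$, every polynomial $f$ of degree at most $cn^2$ in the entries of $\mathcal T$ satisfies*

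$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le C\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

**Definition 4.** The blocks are *hidden* if both of the following hold.

- Any events with $\mathbb Q$-probability tending to zero have $\mathbb P$-probability tending to zero. In particular, no test distinguishes the two laws whp.
- For every matrix valued estimator $Z(\mathcal T)$ with $\|Z\|_F^2\le n$ and every $a$, we have $\sup_{F\in\mathscr F}\frac1n|\langle A_a^{-1}ZA_a,F\rangle|\to0$ under $\mathbb P$.

**Theorem 3.** *There are constants $c_N,C_N>0$, depending only on $N$, such that:*

*(a) If $N\in\{3,4,5\}$, $R=2$, $p_1=p_2$ and $\beta<1$, the blocks are hidden.*

*(b) For all $N\geq 3$ and all proportions, the blocks are hidden if $\beta^2\le c_Np_{\min}^{N-1}$.*

*(c) If all $p_r=1/R$ and $\beta^2\ge C_NR^{1-N}$, exhaustive search distinguishes $\mathbb P$ from $\mathbb Q$ whp.*

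**Remark 3.** In case (a), Algorithm 1 attains the exact information theoretic threshold, both for detection and for correlated estimation. By (c), this cannot extend to all $R$. Once $R^{N-1}>C_N$, there is an interval of $\beta$ in which detection is possible although Theorem 2 applies.

## 5 Concluding Remarks

In the model studied here, the linear system (1) reveals the block structure at a vanishing signal-to-noise ratio. After balancing, its threshold is optimal in the senses of Theorems 2 and 3(a).

Theorem 2 concerns polynomial tests. It is evidence of computational hardness, not a lower bound for all efficient algorithms. Outside Theorem 3(a), we have not determined the exact information theoretic constant. Our results also do not cover blocks of bounded size, blocks whose sides differ between modes, or white noise added after a nonorthogonal transformation.

## Appendix A: Proofs of Proposition 1 and Theorem 1

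We condition on $\mathcal S$ and write $X=X_{\mathcal G}$ and $\mathcal W=\mathcal S+\mathcal G$. We freely use Gaussian concentration, net bounds for Gaussian matrices, and the Hoffman–Wielandt inequality.

### A.1 Two Estimates

**A Lipschitz bound.** For a symmetric $m\times m$ matrix $H$, put

$$K^{ab}_{\mathcal T,H}(Z)=\frac1{nm}\sum_{k,l}H_{kl}T_kZT_l^T.$$

Then $\langle Z',K^{ab}_{\mathcal T,H}Z\rangle=\frac1{nm}\langle\mathcal T,(Z'\otimes Z\otimes H)\mathcal T\rangle$.

Let $\Omega$ be the set of $\mathcal G$ with $\|\mathcal G\times_ax^T\times_by^T\|_F\le C\sqrt m$ for all unit vectors $x,y$ and all $a\ne b$. Since $m\ge n$, a net argument shows that $\Omega$ holds whp for large $C$. On $\Omega$, diagonalizing $Z$ and $Z'$ gives $\|\mathcal G\times_aZ'\times_bZ\|_F\le C\sqrt m\|Z'\|_F\|Z\|_F$. Hence

$$\|K^{ab}_{\mathcal G,H}-K^{ab}_{\mathcal G',H}\|\le\frac{2C\varepsilon}n\|H\|\,\|\mathcal G-\mathcal G'\|_F\qquad(\mathcal G,\mathcal G'\in\Omega).\tag{4}$$

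A real Lipschitz function on a subset extends to the whole space with the same constant. Gaussian concentration applies to the extension.

**Diagrams.** Let $g_\omega$, $\omega\in[n]^N$, be the entries of $\mathcal G$. On polynomials with the Gaussian inner product, the derivative $\partial_\omega$ has adjoint $\partial_\omega^*=g_\omega-\partial_\omega$, and

$$\partial_\omega\partial^*_{\omega'}=\partial^*_{\omega'}\partial_\omega+\delta_{\omega\omega'}.$$

The last term is called a *contraction*. A matrix with polynomial entries acts by multiplication on vector valued polynomials. Write $\|\cdot\|_{(\ell)}$ for the norm of an operator restricted to degree at most $\ell$, where $\ell\ge1$.

A *diagram* is an operator

$$\sum e_xe_y^T\otimes\partial^*_{\omega_1}\cdots\partial^*_{\omega_s}\partial_{\omega'_1}\cdots\partial_{\omega'_t},$$

where $x,y,\omega_i,\omega'_j$ are strings of indices, and each index occurs twice and is summed over $[n]$. The strings $x,\omega_i$ form the output side, and $y,\omega_j'$ form the input side. If $u$ indices have both occurrences on the same side, then

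$$\|\text{diagram}\|_{(\ell)}\le(\ell+s)^{(s+t)/2}\,n^{u/2}.\tag{5}$$

Indeed, the diagram factors as $(\nabla^s)^*M\nabla^t$, where $\nabla^t$ lists all derivatives of order $t$. Since $\sum_\omega\partial^*_\omega\partial_\omega$ multiplies a Hermite polynomial by its degree, $\|\nabla^t\|_{(\ell)}\le\ell^{t/2}$. Up to permutations, $M$ is a tensor product of identity matrices and $u$ vectors or covectors of length $\sqrt n$. If the two occurrences of an index are linked through a matrix, the bound is multiplied by the norm of that matrix.

### A.2 The Noise Operator

Define $\pi_{-1}=0$, $\pi_0=1$ and $x\pi_k=\pi_{k+1}+\pi_{k-1}$. These are the orthonormal polynomials of $\mathrm{sc}(1)$. On $N$-tuples of $n\times n$ matrices, let $\Gamma$ have zero diagonal blocks and off-diagonal blocks

$$\Gamma^{ab}=n^{-N/2}\sum e_{ii'}e_{jj'}^T\otimes\partial^*_{ijk}\partial^*_{i'j'k}.$$

Here $i,i'$ sit in mode $a$, the indices $j,j'$ sit in mode $b$, and the string $k$ fills the other modes.

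**Lemma 1.** *(i) $\mathbb E\|K^{ab}_{\mathcal G}-J\|=O(\varepsilon)$, and whp $\|X\|\le2+O(\log^{-2}n)$.*

*(ii) For fixed $k$ and deterministic unit vectors $v\in\mathscr H$,*

$$\mathbb E\|\pi_k(X)v-(N-1)^{-k/2}\Gamma^kv\|_F^2\to0,\qquad\mathbb E\|\pi_k(X)v\|_F^2\to1.$$

*(iii) For deterministic unit vectors $v,v'\in\mathscr H$ and $\varphi$ continuous near $[-2,2]$,*

$$\langle v',\varphi(X)v\rangle=\langle v',v\rangle\int\varphi\,d\,\mathrm{sc}(1)+o(1).$$

*Proof.* Substitute $g=\partial+\partial^*$ and move the $\partial^*$ to the left. The contraction produces $J$, so

$$\sqrt m\,(K^{ab}_{\mathcal G}-J)=\Gamma^{ab}+(\Gamma^{ba})^*+\text{two mixed terms}.$$

Each mixed term is $n^{-N/2}$ times a diagram with $u=2$. Its $(\ell)$-norm is therefore $O(\ell/\sqrt n)$. Next,

$$(\Gamma^{ab})^*\Gamma^{ac}=n^{-N}\sum e_{jj'}e_{ll'}^T\otimes\partial_{ijk}\partial_{i'j'k}\partial^*_{ilh}\partial^*_{i'l'h},$$

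where $l,l'$ sit in mode $c$ and $h$ fills the modes other than $a,c$. Move the $\partial^*$ to the left again. An index that disappears contributes a factor $n$. Including the prefactor and omitting powers of $\ell$, the terms are as follows.

| Contractions | $b=c$ | $b\ne c$ |
|---|---|---|
| none | $O(n^{-2})$ | $O(n^{-2})$ |
| one | $O(n^{1-N})$ | $O(n^{2-N})$ |
| two | $\mathrm{id}+n^{-1}\cdot\text{transposition}$ | $(1+n^{-1})J$ |

In the first row, the indices counted by $u$ are those of $k$ and $h$. In the second row at most one index disappears, and $u=0$ if $b=c$, while $u=2$ if $b\ne c$. The third row is a direct summation. Also, (5) gives $\|J\Gamma^{ab}\|_{(\ell)}=O(\ell/n)$, and $\Gamma$ preserves symmetry of matrices.

Let $\widetilde\Gamma$ be the compression of $\Gamma/\sqrt{N-1}$ to $\mathscr H$. Since $J$ vanishes on traceless matrices, we obtain in $(\ell)$-norm

$$X=\widetilde\Gamma+\widetilde\Gamma^*+O(\ell/\sqrt n),\qquad\widetilde\Gamma^*\widetilde\Gamma=\mathrm{id}+O(\ell^2/n).\tag{6}$$

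Thus $\|X\|_{(\ell)}\le2+O(\ell/\sqrt n)$. Apply $X^q$ to the constant vectors of an orthonormal basis of $\mathscr H$ to get

$$\mathbb E\operatorname{tr}X^{2q}\le Nn^2\big(2+O(q/\sqrt n)\big)^{2q}.$$

With $q=\lceil\log^3n\rceil$, Markov's inequality bounds $\|X\|$ as claimed. The table also gives $\|\Gamma\|_{(2q)}=O(1)$. The same moment bound for the uncompressed operator $[\sqrt m(K_{\mathcal G}^{ab}-J)]_{a\neq b}$ completes (i).

For constant $v$ we have $\widetilde\Gamma^*v=0$. By (6), the vectors $\widetilde\Gamma^kv$ have $L^2$ norm $1+o(1)$ and obey the recursion of $\pi_k(X)v$ up to $o(1)$. The bound on $J\Gamma^{ab}$ allows us to replace $\widetilde\Gamma$ by $\Gamma/\sqrt{N-1}$. This proves (ii).

For $k\ge1$ the vector $\Gamma^kv$ has mean zero, so $\mathbb E\langle v',\pi_k(X)v\rangle\to0$. This random variable has bounded second moment. By (4) it is $O(1/n)$-Lipschitz on $\Omega\cap\{\|X\|\le3\}$. Hence it tends to zero, and polynomial approximation gives (iii). ∎

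*Proof of Proposition 1.* Let $\mathcal G_r$ be block $r$ rescaled to unit variance. Then

$$K^{ab}_{\mathcal S}(Z)=\theta\bigoplus_rK^{ab}_{\mathcal G_r}(Z_{rr}),$$

where each operator on the right is normalized for dimension $p_rn$. Lemma 1(i) gives the second condition with $\gamma=1/4$. The first is the usual norm bound for a Gaussian matrix. ∎

**Lemma 2.** *Fix the coefficients $f_r$ of some $F\in\mathscr F$, and real numbers $t_1,\dots,t_K$. Put $\mathbf F=(F,\dots,F)$. The eigenvalue distribution of each component of $\mathbf F+\sum_{k=1}^Kt_k\pi_k(X)\mathbf F$ converges weakly to*

$$\Big(\sum_rp_r\delta_{f_r}\Big)\boxplus\mathrm{sc}(v),\qquad v=\sum_kt_k^2.$$

*Proof.* By (4) and Hoffman–Wielandt, the integral of a bounded Lipschitz function against this distribution concentrates. So it suffices to treat the mean distribution. By Lemma 1(ii) we may replace the component by $F+Y$, where

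$$Y=\sum_kt_k(N-1)^{-k/2}(\Gamma^k\mathbf F)_a.$$

Different $k$ give different Hermite degrees. Together with the symmetry between modes, this yields $\mathbb E\tau(Y^2)\to v$.

*Ladders.* The matrix $(\Gamma^k\mathbf F)_a$ is a sum over sequences of modes $a=a_0,\dots,a_k$ with consecutive terms distinct. Each summand has $(i_0,i_0')$ entry

$$\sum F_{i_ki_k'}\prod_{t=1}^k\partial^*_{i_{t-1}i_th_t}\partial^*_{i'_{t-1}i'_th_t}\,1$$

times $n^{-Nk/2}$. Draw the $2k$ operators as vertices and the indices as edges, with $F_{i_ki'_k}$ as a single edge. This *ladder* has $Nk-1$ internal edges and two outer edges $i_0,i_0'$. As $N\ge3$, the string $h_1$ is nonempty, so some cycle of internal edges visits every vertex. Every nontrivial split of the vertices therefore cuts at least two internal edges.

Multiplication by the polynomial $\partial^*_{\omega_1}\cdots\partial^*_{\omega_s}1$ is the operator

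$$\sum_{I\subseteq[s]}\ \prod_{i\in I}\partial^*_{\omega_i}\prod_{i\notin I}\partial_{\omega_i}.$$

For a nontrivial split $I$ of a ladder we have $u\le Nk-1$, so its term is $O(n^{-1/2})$ by (5). On polynomials of bounded degree it follows that

$$Y=\mathsf c+\mathsf c^*+O(n^{-1/2}).$$

Here $\mathsf c$ collects the terms containing only $\partial^*$. They have $u=Nk$, so $\mathsf c$ is bounded. We claim that for each fixed $j\ge0$,

$$\mathsf c^*F^j\mathsf c=v\,\tau(F^j)\,\mathrm{id}+o(1).\tag{7}$$

*Proof of (7).* A term of the left side consists of two ladders joined by a *middle* edge carrying $F^j$. One outer edge remains on each ladder. If there are $e$ edges in total, the prefactor is $n^{(1-e)/2}$.

A contraction deletes one vertex from each ladder and splices their edges mode by mode. After any set of contractions, the edges form loops and open strands. Give a loop or strand with $l$ edges the defect

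- $l-2$ if it is a loop;
- $l-1$ if it is open with both ends on the same side;
- $l$ if it is open with ends on opposite sides.

A loop contributes a trace of size $O(n)$. By (5), a term of total defect $\Delta$ therefore has norm $O(n^{(1-\Delta)/2})$.

The only possible negative defect is $-1$, which occurs when the middle edge is a loop by itself. The strands containing outer edges have total defect at least two. Indeed, a strand containing both has $l\ge2$ and ends on opposite sides. A strand containing one either has $l\ge2$, or has $l=1$ and ends on opposite sides. Hence $\Delta\ge1$, and only terms with $\Delta=1$ matter. In such a term the middle edge is a loop, the outer strands have total defect two, and all other defects vanish.

Suppose that a ladder in such a term has an uncontracted vertex. It also has a contracted one, at the middle edge. So two of its internal edges lead from uncontracted to contracted vertices. Each starts an open strand with $l\ge2$, which has positive defect. That strand must then end in an outer edge and have defect one. So it has $l=2$, and its second edge is the outer edge of the other ladder. This cannot hold for both internal edges.

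Thus every vertex is contracted, and the only open strand consists of the two outer edges. The term is $\tau(F^j)\,\mathrm{id}$ times a scalar independent of $j$. Taking $j=0$ and evaluating on constant vectors identifies the sum of these scalars as $\mathbb E\tau(Y^2)+o(1)$. This proves (7).

*Moments.* Expand $\mathbb E\tau((F+Y)^q)$ into words in $F,\mathsf c,\mathsf c^*$, and repeatedly remove subwords $\mathsf c^*F^j\mathsf c$ using (7). A reduced word that still contains $\mathsf c$ or $\mathsf c^*$ has zero expectation, because $\mathsf c^*$ kills constants. What remains is the sum over noncrossing pairings of the letters $Y$. Each pair contributes $v$, and each region contributes the normalized trace of its power of $F$. This is the $q$th moment of $F$ plus a free semicircular element of variance $v$. The limit law has compact support, so convergence of moments proves the lemma. ∎

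### A.3 Balancing

Define a deterministic operator on $\mathscr H$ by

$$(DZ)_a=\frac\beta{N-1}\sum_{b\ne a}E(Z_b).$$

It has rank $N(R-1)$. Its positive eigenvalues all equal $\beta$, and their eigenspace $\mathscr V=\operatorname{span}\{\mathbf F:F\in\mathscr F\}$ has dimension $R-1$.

**Lemma 3.** *Whp, $\|\rho^a_{\mathcal W}-I\|=O(\varepsilon)$ and $\|K^{ab}_{\mathcal W}-J\|=O(\varepsilon)$. Moreover, for each constant $C_1$, whp and simultaneously for all symmetric $B_a$ with $\|B_a-I\|\le C_1\varepsilon$,*

$$\|X_{[\![\mathcal W;B_a]\!]}-X-D\|=O(n^{-\min(\gamma,1/5)}).$$

*Proof.* Standard Gaussian bounds give $\|\rho^a_{\mathcal G}-I\|=O(\varepsilon)$. They also bound the cross term between the unfoldings by

$$\|\mathcal S_{(a)}\mathcal G_{(a)}^T\|=O(\sqrt n\,\|\mathcal S_{(a)}\|)=O(nm\,\varepsilon\sqrt\theta).$$

Since $\theta=O(\varepsilon)$, the first claim follows.

For $d\times d$ matrices $M_i$ and independent standard normal $g_i$, Tropp (2012) proves

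$$\Pr\Big(\Big\|\sum g_iM_i\Big\|\ge t\Big)\le2d\,e^{-t^2/2\sigma^2},\qquad\sigma^2=\max\Big(\Big\|\sum M_iM_i^T\Big\|,\Big\|\sum M_i^TM_i\Big\|\Big).$$

For the sum of slices $\sum_kS_k\otimes G_k$ we have $\sigma^2=O(n^2m\theta)$. Hence whp

$$K^{ab}_{\mathcal W}=K^{ab}_{\mathcal G}+K^{ab}_{\mathcal S}+O(\varepsilon\sqrt{\theta\log n}).\tag{8}$$

With Lemma 1(i), this gives the second claim once we know that $\|K^{ab}_{\mathcal G}-J\|=O(\varepsilon)$ whp. We show more generally that whp

$$\sup_H\|K^{ab}_{\mathcal G,H}-\tau(H)J\|=O(\varepsilon),\tag{9}$$

where $H$ ranges over Kronecker products of $N-2$ symmetric matrices of norm at most one.

Fix $H$. By rotation invariance, the operator in (9) has the law of $\sum_kh_kY_k$. Here $|h_k|\le1$, and the $Y_k$ are independent and centered with sum $K^{ab}_{\mathcal G}-J$. The expected norm is convex in $h$, so it is largest at a sign vector. Splitting the sum by sign and using Jensen's inequality bounds it by $2\mathbb E\|K^{ab}_{\mathcal G}-J\|=O(\varepsilon)$.

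By (4), the probability that $\Omega$ holds and the norm exceeds $(C+t)\varepsilon$ is at most $e^{-ct^2n^2}$. Take a $1/(2N)$-net for each factor of $H$. The product net has $e^{O(n^2)}$ points, and by multilinearity the supremum is at most twice the maximum over it. A large constant $t$ proves (9).

Now put $H=\bigotimes_{c\ne a,b}B_c^2$. Then

$$K^{ab}_{[\![\mathcal W;B_c]\!]}(Z)=B_a\,K^{ab}_{\mathcal W,H}(B_bZB_b)\,B_a.$$

The difference $H-I$ telescopes into $N-2$ Kronecker products of norm $O(\varepsilon)$. By Cauchy–Schwarz and $\|\mathcal S\times_aZ\|_F^2\le C\theta nm\|Z\|_F^2$, the terms of $K^{ab}_{\mathcal W,H-I}$ involving $\mathcal S$ are $O(\varepsilon\sqrt\theta)$. So (8) and (9) give

$$K^{ab}_{\mathcal W,H}=\tau(H)J+(K^{ab}_{\mathcal G}-J)+K^{ab}_{\mathcal S}+O(\varepsilon n^{-1/5}).$$

The two middle terms have norm $O(\varepsilon)$, so the factors $B_a,B_b$ change them by $O(\varepsilon^2)$. The first term becomes $Z\mapsto\tau(H)\tau(B_b^2Z)B_a^2$, whose compression to traceless matrices is also $O(\varepsilon^2)$. Multiply by $\sqrt{m/(N-1)}$ and apply Assumption B. ∎

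**Lemma 4.** *Whp, the following holds for all invertible $M_a$ such that $\mathcal T'=[\![\mathcal W;M_a]\!]$ has $\|\mathcal T'\|_F^2=n^N$.*

*(i) The number $\kappa=\prod_a|\det M_a|^{1/n}$ is at most $2$.*

*(ii) If $\|\rho^a_{\mathcal T'}-I\|_F\le1/m$ for all $a$, then $\mathcal T'=[\![\mathcal W;Q_aB_a]\!]$ and $M_a$ is a multiple of $Q_aB_a$. Here $Q_a$ is orthogonal, $B_a$ is symmetric, and $\|B_a-I\|=O(\varepsilon)$.*

*Proof.* Put $\mathcal W'=[\![\mathcal W;(\rho^a_{\mathcal W})^{-1/2}]\!]$ and $\Delta_b=(\rho^b_{\mathcal W})^{-1}-I$, so that $\|\Delta_b\|=O(\varepsilon)$. Expanding $\bigotimes_{b\ne a}(I+\Delta_b)$ gives, in operator norm,

$$\rho^a_{\mathcal W'}=I+\sum_{b\ne a}K^{ab}_{\mathcal W}(\Delta_b)+O(\varepsilon^2)=I+O(\varepsilon).$$

Since $\|K^{ab}_{\mathcal W}-J\|=O(\varepsilon)$, the traceless part of $\rho^a_{\mathcal W'}$ has Frobenius norm $O(\sqrt n\,\varepsilon^2)=O(\varepsilon)$.

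By polar decomposition, $M_a(\rho^a_{\mathcal W})^{1/2}=s_aQ_a'e^{H_a/2}$ with $s_a>0$, $Q_a'$ orthogonal and $H=(H_a)\in\mathscr H$. Set $s=\prod_a s_a=(1+O(\varepsilon))\kappa$, $h=\|H\|_F$, and

$$\phi(t)=\frac1{nm}\big\|[\![\mathcal W';e^{tH_a/2}]\!]\big\|_F^2.$$

Then $s^2\phi(1)=n$, $\phi(0)=n(1+O(\varepsilon))$ and $|\phi'(0)|\le C\varepsilon h$. By Lemmas 1 and 3,

$$\phi''(0)=\sum_a\langle\rho^a_{\mathcal W'},H_a^2\rangle+\varepsilon\sqrt{N-1}\,\langle H,X_{\mathcal W'}H\rangle\ge h^2/2.$$

The function $\phi$ is a nonnegative combination of exponentials $e^{\mu t}$ with $|\mu|\le Nh$. So it is log-convex, and $\phi''(t)\ge e^{-Nht}\phi''(0)$ for $t\geq 0$. Integration gives

$$\phi'(t)\ge h\Big(\frac{1-e^{-Nht}}{2N}-C\varepsilon\Big).\tag{10}$$

The right side is negative only when $ht=O(\varepsilon)$. Hence $\phi(1)\ge\phi(0)-O(\varepsilon^2)$, which proves (i).

Under the hypothesis of (ii), $s^2\phi'(1)=\sum_a\langle Q_a'^T\rho^a_{\mathcal T'}Q'_a,H_a\rangle\le\sqrt Nh/m$. Log-convexity gives $\phi'(t)/\phi(t)\le\sqrt Nh/(mn)$ for $t\le1$. At $t=\min(1,1/h)$ we have $\phi(t)\le e^N\phi(0)$, so $\phi'(t)\leq O(h/m)$. By (10), $h=O(\varepsilon)$, and then $s=1+O(\varepsilon)$.

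Thus $s^{1/N}e^{H_a/2}(\rho^a_{\mathcal W})^{-1/2}=I+O(\varepsilon)$. Its polar decomposition supplies $B_a$. ∎

### A.4 Proof of Theorem 1

*Termination.* An update in Step 1 preserves $\|\mathcal T'\|_F$. Let $x_i>0$ be the eigenvalues of the matrix $\rho^a_{\mathcal T'}$ being corrected. They sum to $n$, so $\log\kappa$ increases by

$$\frac1{2n}\sum_i(x_i-1-\log x_i)\ge\frac c{nm^2}.$$

Initially $\kappa\ge\frac12\prod_a(\operatorname{cond}A_a)^{-1}$ whp, so Lemma 4(i) bounds the number of updates.

Apply Lemma 4(ii) with $M_a=L_aA_a$. After the orthogonal change of variables $Z_a\mapsto Q_a^TZ_aQ_a$, Lemma 3 shows that the operator of Step 2 is $X+D+o(1/\log n)$. We work in these variables.

*Outliers.* Since $D$ has $R-1$ positive eigenvalues, the $R$th largest eigenvalue of $X+D$ is at most $\|X\|$. By Lemma 1(i), $\widehat R\le R$ whp. This settles the case $R=1$.

For $R\geq2$, put $z=\beta+1/\beta$ and

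$$w(x)=\frac{\alpha\beta}{z-x}=\alpha\sum_{k\ge0}\beta^{-k}\pi_k(x).$$

The series converges uniformly near $[-2,2]$. Under $\mathrm{sc}(1)$, the function $w$ has mean $\alpha$ and mean square $1$.

By Lemma 1(iii), $w(X)$ is an isometry on $\mathscr V$ up to $o(1)$. As $D$ has bounded rank, the same lemma gives $Dw(X)v=\alpha\beta v+o(1)$ for unit $v\in\mathscr V$. Therefore

$$(X+D-z)\,w(X)v=-\alpha\beta v+\alpha\beta v+o(1)=o(1).$$

So $R-1$ eigenvalues tend to $z>2$, while all others are at most $2+o(1)$. This proves (a) and $\hat\beta\to\beta$.

The spectral gap shows that $w(X)|_{\mathscr V}$ is within $o(1)$ of an isometry onto the outlier eigenspace. Pulling back the uniform vector of Step 3 by this isometry gives

$$\|Z-w(X)\mathbf F\|_F=o(\sqrt n),$$

with $F$ uniform on $\mathscr F$ and independent of the data. We condition on $F$.

*Part (b).* Truncate the series for $w$ and apply Lemma 2 and Hoffman–Wielandt. This gives (3), because $\alpha^2\sum_{k\ge1}\beta^{-2k}=\beta^{-2}$.

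The law (3) has second moment one, so $\tau(Z_a^2)\ge1-o(1)$ for each $a$. These numbers sum to $N$, so each tends to one. Lemma 1(iii) gives $\tau(Z_aF)\to\alpha$. Conjugation by $B_a=I+O(\varepsilon)$ does not affect the limiting angle.

*Part (c).* The law (3) is supported in the clipping interval, so the clipped moments converge to its moments. Free convolution with $\mathrm{sc}(v)$ adds $v$ to the second free cumulant and leaves the others unchanged. Hence the moments in Step 4 converge to those of $\sum_rp_r\delta_{\alpha f_r}$. The $f_r$ are almost surely distinct, so the $R$-point Gauss quadrature is defined and continuous near these moments. This gives $\hat p_r\to p_r$.

Let $P'_r$ be the projectors obtained by cutting the eigenvectors of $Z_a$ according to the true sizes, and put $F'=\sum_r f_rP'_r$. Hoffman–Wielandt gives $\|Z_a-\alpha F'\|_F\le\|Z_a-\alpha F\|_F$. Also $\tau((Z_a-\alpha F)^2)\to\beta^{-2}$. Therefore

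$$\sum_{r,s}(f_r-f_s)^2\,\tau(P_rP_s')=\tau\big((F-F')^2\big)\le\frac4{\alpha^2\beta^2}+o(1).$$

The left side is at least $\operatorname{gap}(F)^2\big(1-\sum_r\tau(P_rP'_r)\big)$. Using $\hat p_r$ instead of $p_r$ changes the projectors by rank $o(n)$. Applying $B_a^{-1}$ to their ranges changes them by $O(\varepsilon)$ in norm. As $\alpha^2\beta^2=\beta^2-1$, this proves (c). ∎

## Appendix B: Proofs of Theorems 2 and 3

### B.1 The Second Moment

Divide $\mathcal T$ by $\sqrt{1+\theta}$, so that $\mathbb Q$ is standard Gaussian. Put $\vartheta=\theta/(1+\theta)$ and $P^a_r=A_aP_rA_a^T$. Given $A=(A_a)$, the tensor is centered Gaussian with covariance $I+\vartheta M$, where

$$M=\sum_rp_r^{1-N}P^1_r\otimes\cdots\otimes P^N_r-I,\qquad\operatorname{tr}M=0,\qquad\|M\|=O(1).$$

Let $\Lambda_A$ be its density with respect to $\mathbb Q$, and let $\Lambda=\mathbb E_A\Lambda_A$. Primes refer to an independent copy $A'$. Define

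$$\Phi(z)=\det(I-z\vartheta^2MM')^{-1/2}=\sum_{j\ge0}\Phi_jz^j.$$

Gaussian integration gives $\mathbb E_{\mathbb Q}\Lambda_A\Lambda_{A'}=\Phi(1)$.

The function $\Lambda_A$ is even. For $0<z<1$, the Ornstein–Uhlenbeck operator with correlation $\sqrt z$ replaces $M$ by $zM$ and multiplies the Hermite component of degree $2j$ by $z^j$. So $\Phi_j$ is the inner product of the degree $2j$ components of $\Lambda_A$ and $\Lambda_{A'}$. The projection of $\Lambda$ onto polynomials of degree at most $2d$ thus has squared norm

$$\|\Lambda^{\le2d}\|^2=\mathbb E\sum_{j\le d}\Phi_j.\tag{11}$$

Define the overlaps

$$y^a_{rs}=\frac{\tau(P^a_rP_s'^a)}{p_rp_s}-1,\qquad\|y\|^2=\sum_{a,r,s}p_rp_s(y^a_{rs})^2,$$

and use the same weights for inner products of such arrays. Each $y^a$ is *centered*: its weighted row and column means vanish. Also $|y^a_{rs}|\le1/p_{\min}$. Direct multiplication gives

$$u:=n^{-N}\operatorname{tr}MM'=\sum_{r,s}p_rp_s\prod_a(1+y^a_{rs})-1.$$

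The linear terms cancel, and Cauchy–Schwarz yields

$$|u|\le\frac{N-1}2\|y\|^2\big(1+O(\|y\|)\big),\qquad|u|\le2^Np_{\min}^{2-N}\|y\|^2.\tag{12}$$

In the series for $\log\Phi$, the terms of order three and higher sum to $O(\vartheta^6n^N)=O(1)$. With $\Xi=\vartheta^4|\operatorname{tr}(MM')^2|$, we obtain

$$|\Phi(z)|\le C\exp\Big(\frac{|z|\beta^2}{2(N-1)}\,n^2|u|+\Xi\Big)\qquad(|z|\le2).\tag{13}$$

**Lemma 5.** *(i) For an absolute constant $c_0>0$ and all $s\geq0$,*

$$\Pr(\|y\|\ge s)\le Ce^{-c_0p_{\min}n^2s^2}.$$

*(ii) For every $\eta>0$ there are $\delta,C>0$ such that, for $0\le s\le\delta$,*

$$\Pr(\|y\|\ge s)\le Ce^{-(1-\eta)n^2s^2/4}.$$

*(iii) For each fixed $t$, $\mathbb Ee^{t\Xi}=O(1)$.*

*Proof.* By invariance we may take $A_a=I$ and $A_a'$ Haar on $SO(n)$. We use concentration on products of $SO(n)$: an $L$-Lipschitz function $f$ satisfies

$$\log\mathbb Ee^{t(f-\mathbb Ef)}\le C_0t^2L^2/n$$

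with $C_0$ absolute (Meckes 2019, Chapter 5).

Consider one mode, with $P'_s=UP_sU^T$. For a centered unit array $\xi$, put

$$f(U)=n\langle\xi,y^a\rangle=\sum_{r,s}\xi_{rs}\operatorname{tr}(P_rP_s').$$

It has mean zero. The matrices $P_rP_s'$ are mutually orthogonal in the Frobenius inner product, so

$$|\nabla f|^2=\Big\|\sum\xi_{rs}[P_r,P_s']\Big\|_F^2\le4\sum\xi_{rs}^2\operatorname{tr}(P_rP_s')\le4n/p_{\min}.$$

Concentration, independence of the modes, and a $1/2$-net of the unit sphere of centered arrays give (i).

Since $\xi$ is centered, $f$ is a combination of functions $\operatorname{tr}(FUF'U^T)$ with $F,F'$ symmetric and traceless. Such matrices form an absolutely irreducible representation of dimension $d_n=(n-1)(n+2)/2$. Schur orthogonality gives $\mathbb Ef^2=n^2/d_n\le2$.

Summing over an orthonormal basis of skew matrices $Y$ gives $\sum_Y[Y,[Y,F']]=-nF'$. So the Laplacian of $f$ is $-nf$. Put $\zeta=|\nabla f|^2/n$ and $\psi(t)=\log\mathbb Ee^{tf}$, and let $\mathbb E_t$ be the expectation tilted by $e^{tf}$. Integration by parts gives

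$$\mathbb E\zeta=\mathbb Ef^2\le2,\qquad\psi'(t)=t\,\mathbb E_t\zeta.$$

The function $\zeta$ is the normalized trace of a polynomial in projectors with bounded coefficients, so it is $O(n^{-1/2})$-Lipschitz. Use Jensen's inequality and $\mathbb Ee^{tf}\ge1$, and then Cauchy–Schwarz and concentration:

$$\exp\big(nt(\mathbb E_t\zeta-\mathbb E\zeta)\big)\le\mathbb E\,e^{nt(\zeta-\mathbb E\zeta)+tf}\le e^{Ct^2}.$$

For $t>0$ this yields $\mathbb E_t\zeta\le2+Ct/n$, and hence $\psi(t)\le t^2+Ct^3/n$. By independence, the same bound holds for $n\langle\xi,y\rangle$ with $\xi$ a centered unit array over all modes. Chernoff's bound with $t=ns/2$ and a sufficiently fine net give (ii).

For $N\ge4$ we have $\Xi=O(n^{4-N})$, so (iii) is immediate. Let $N=3$. Expand $P^a_r=p_rI+(P^a_r-p_rI)$. This writes $M$ as a fixed combination of Kronecker products of bounded matrices, each with at least two traceless factors. The same holds for $M'$.

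Each term of $\operatorname{tr}(MM'MM')$ is a product of three independent traces $\operatorname{tr}(x_1Ux_2U^Tx_3Ux_4U^T)$, one per mode. In at least one mode both $x_1$ and $x_2$ are traceless. In that mode Schur orthogonality gives the mean

$$\Big(\frac12-\frac1n\Big)\frac{\operatorname{tr}(x_1x_3)\operatorname{tr}(x_2x_4)}{d_n}=O(1).$$

The other two traces are $O(n)$, and $\vartheta^4=O(n^{-2})$. So $\vartheta^4\operatorname{tr}(MM')^2$ has bounded mean. It is also $O(\sqrt n)$-Lipschitz, and concentration proves (iii). ∎

### B.2 Proof of Theorem 2

Choose $z_0\in(1,2]$ with $z_0\beta^2<1$. Combine (13), the first bound in (12), and Lemma 5(ii) and (iii) by Hölder's inequality. For small $\delta>0$ this gives

$$\mathbb E\Big[\mathbf 1_{\|y\|\le\delta}\max_{|z|\le z_0}|\Phi(z)|\Big]=O(1).\tag{14}$$

By Cauchy's estimate, $\sum_j|\Phi_j|\le\frac{z_0}{z_0-1}\max_{|z|\le z_0}|\Phi(z)|$. So the event $\|y\|\le\delta$ contributes $O(1)$ to (11).

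The complementary event has probability at most $Ce^{-c_1n^2}$. For $0<z_1\le1/2$, Cauchy's estimate at radius $z_1$ and (13) give

$$\sum_{j\le d}|\Phi_j|\le Cz_1^{-d}e^{Cz_1n^2+\Xi}.$$

By Cauchy–Schwarz, this event contributes $O\big(z_1^{-d}e^{(Cz_1-c_1/2)n^2}\big)$. Choose $z_1$ small and then $c$ small. The contribution tends to zero for $d\le cn^2$.

Thus $\|\Lambda^{\le2d}\|=O(1)$. Pairing $\Lambda$ with $f-\mathbb E_{\mathbb Q}f$ proves the theorem. ∎

### B.3 Proof of Theorem 3

**Lemma 6.** *Let $\mathcal E_A$ be events with $\Pr(\mathcal T\in\mathcal E_A)\to1$ in the planted model. Put $\Psi=\mathbb E_{\mathbb Q}[\Lambda_A\Lambda_{A'}\mathbf 1_{\mathcal E_A\cap\mathcal E_{A'}}]$. If $\mathbb E\Psi=O(1)$ and $\mathbb E[\Psi\mathbf 1_{\|y\|>\delta}]\to0$ for every $\delta>0$, then the blocks are hidden.*

*Proof.* By Cauchy–Schwarz, any event $\mathcal B$ has $\mathbb P(\mathcal B)\le o(1)+\sqrt{\mathbb Q(\mathcal B)\,\mathbb E\Psi}$. This is the first requirement.

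Now draw $\mathcal T$ from $\mathbb P$, and draw $A,A'$ independently from the posterior. The triple has density $\Lambda_A\Lambda_{A'}/\Lambda$ with respect to the product of $\mathbb Q$ and the priors. Since $\mathbb P(\Lambda\le\eta)\le\eta$,

$$\Pr(\|y\|>\delta)\le o(1)+\eta+\eta^{-1}\mathbb E[\Psi\mathbf 1_{\|y\|>\delta}]$$

for every $\eta>0$. So the bounded array $y$ tends to zero under this law.

Fix $F\in\mathscr F$ and regard $v=A_aFA_a^T/\sqrt n$ as a vector. Then

$$\mathbb E\big[\langle Z/\sqrt n,v\rangle^2\mid\mathcal T\big]\le\big\|\mathbb E[vv^T\mid\mathcal T]\big\|_F=\mathbb E\big[\langle v,v'\rangle^2\mid\mathcal T\big]^{1/2}.$$

The right side tends to zero because $|\langle v,v'\rangle|\le\|y\|$. Summing over an orthogonal basis chosen from $\mathscr F$ gives the second requirement. ∎

*Part (b).* Let $\mathcal E_A$ be the whole space, so $\Psi=\Phi(1)$. For small $c_N$, (13) and the second bound in (12) give

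$$\Psi\le C\exp\big(\tfrac14c_0p_{\min}n^2\|y\|^2+\Xi\big).$$

Lemma 5(i) and (iii), with Cauchy–Schwarz, verify both hypotheses of Lemma 6.

*Part (a).* For two equal blocks, $y^a_{rs}$ equals some number $q_a$ when $r=s$ and $-q_a$ otherwise. Thus $\|y\|^2=\sum_aq_a^2$. We first show that

$$\mathbb E\,e^{n^2\|y\|^2/4}\le e^{O(n\log n)}.\tag{15}$$

Put $k=n/2$. The squared cosines $t_1,\dots,t_k$ of the principal angles between two independent uniform $k$-planes in $\mathbb R^{2k}$ have density proportional to

$$\prod_{i<j}|t_i-t_j|\prod_i\big(t_i(1-t_i)\big)^{-1/2}$$

(James 1954). Write $2t_i-1=\cos\omega_i$, so that $nq_a/2=\sum_i\cos\omega_i$. With respect to uniform angles in $[0,\pi]$, the density is proportional to

$$V=\prod_{i<j}|2\cos\omega_i-2\cos\omega_j|.$$

Each factor equals $|1-e^{\mathrm i(\omega_i+\omega_j)}|\,|1-e^{\mathrm i(\omega_i-\omega_j)}|$, whose logarithm has mean zero. By Jensen's inequality, the normalizing constant is at least one.

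For $|z|=1$ and $0<r<1$ we have $|1-z|\le r^{-1/2}|1-rz|$. Expanding the logarithms gives

$$\log V\le\binom k2\log\frac1r-\sum_{l\ge1}\frac{r^l}l\Big[\Big(\sum_i\cos l\omega_i\Big)^2-k\Big].$$

Take $r=1-1/k$ and discard the squares with $l\ge2$. Then $\log V\le-n^2q_a^2/4+O(n\log n)$. Independence of the modes proves (15).

Next put $\mu=n^{-N}\operatorname{tr}M^2=2^{N-1}-1$ and $\ell_0=\vartheta^2\mu n^N/4$. Given $A$, the variable $\log\Lambda_A$ has mean $\ell_0+O(n^{3/2})$ and variance $O(n^2)$ in the planted model. So

$$\mathcal E_A=\{\log\Lambda_A\le\ell_0+n^{7/4}\}$$

holds whp. Let $\Sigma=I+\vartheta M$. For $0\le s\le1$, Gaussian integration and Taylor expansion give, uniformly in $A,A',s$,

$$\begin{aligned}\log\mathbb E_{\mathbb Q}(\Lambda_A\Lambda_{A'})^s&=-\tfrac12\log\det\big((1-2s)I+s\Sigma^{-1}+s\Sigma'^{-1}\big)-\tfrac s2\log\det(\Sigma\Sigma')\\&=2\ell_0\big[s^2(1+u/\mu)-s\big]+O(n^{3/2}).\end{aligned}$$

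Bounding the remaining factor $(\Lambda_A\Lambda_{A'})^{1-s}$ on $\mathcal E_A\cap\mathcal E_{A'}$, we get

$$\log\Psi\le2\ell_0\big[1-2s+s^2(1+u/\mu)\big]+o(n^2).$$

Since $N\le5$, the number $u$ is the sum of the second and fourth elementary symmetric polynomials in the $q_a$. Put $q^2=\|y\|^2/N$. Maclaurin's inequality gives

$$u\le\bar u:=\binom N2q^2+\binom N4q^4.$$

For $N=3,4,5$ we have $\mu\binom N4\le\binom N2^2$; the three cases read $0\le9$, $7\le36$ and $75\le100$. This implies $\bar u/(1+\bar u/\mu)\le\binom N2q^2$. Choosing $s=1/(1+\bar u/\mu)$ yields

$$\log\Psi\le\frac{\vartheta^2n^N}2\cdot\frac{\bar u}{1+\bar u/\mu}+o(n^2)\le\frac{\beta^2}4n^2\|y\|^2+o(n^2).$$

By (15),

$$\mathbb E[\Psi\mathbf 1_{\|y\|>\delta}]\le\exp\big(-(1-\beta^2)\delta^2n^2/4+o(n^2)\big)\to0.$$

On the event $\|y\|\le\delta$ with $\delta$ small, use $\Psi\le\Phi(1)$ and (14). Lemma 6 now applies.

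*Part (c).* Return to the unscaled tensor. The projector $\Pi_A=\sum_r\bigotimes_aP^a_r$ has rank $d=n^NR^{1-N}$, and the covariance given $A$ is $I+\theta R^{N-1}\Pi_A$.

Take a $1/(10N)$-net of the orthogonal group in operator norm, with at most $(30N)^{n^2}$ points. The test statistic is the maximum of $\|\Pi_{A'}\mathcal T\|_F^2$ over all $N$-tuples $A'$ from the net.

Under $\mathbb Q$, the chi-squared tail bound and a union bound show that whp the statistic is at most

$$(1+\theta)d+C'_Nn\sqrt d+O(n^2),$$

where $C'_N$ depends only on $N$. Note that $\theta d\le\theta n^N/4$.

Under $\mathbb P$, the tuple nearest to $A$ has $\|\Pi_{A'}-\Pi_A\|\le1/5$, so $\operatorname{tr}(\Pi_A\Pi_{A'})\ge4d/5$. Its value has mean at least $d+\frac45\theta n^N$ and variance $O(d)$.

Finally, both $n^2$ and $\sqrt d$ are $o(\theta n^N)$, and

$$\frac{\theta n^N}{n\sqrt d}=\beta\sqrt{\frac{R^{N-1}}{N-1}}.$$

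For large $C_N$, comparing the statistic with $d+\theta n^N/2$ therefore distinguishes the two laws whp. ∎

## References

Ahn, K.; Medarametla, D.; and Potechin, A. 2016. Graph matrices: Norm bounds and applications. *arXiv:1604.03423*.

Angelini, M. C.; Caltagirone, F.; Krzakala, F.; and Zdeborová, L. 2015. Spectral detection on sparse hypergraphs. In *Allerton Conference*.

Baik, J.; Ben Arous, G.; and Péché, S. 2005. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33(5).

Bandeira, A. S.; Banks, J.; Kunisky, D.; Moore, C.; and Wein, A. S. 2021. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. In *COLT*.

Bandeira, A. S.; Kunisky, D.; Nizić-Nikolac, P.; Pesenti, L.; and Wang, R. 2026. Matrix concentration and equivalent operators on Fock spaces. *arXiv:2610.01982*.

Banks, J.; Moore, C.; Neeman, J.; and Netrapalli, P. 2016. Information-theoretic thresholds for community detection in sparse networks. In *COLT*.

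Benaych-Georges, F.; and Nadakuditi, R. R. 2011. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227(1).

Bürgisser, P.; Garg, A.; Oliveira, R.; Walter, M.; and Wigderson, A. 2018. Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. In *ITCS*.

Cai, Y.; and Li, P. 2020. Identification of matrix joint block diagonalization. *arXiv:2011.01111*.

Cai, Y.; and Li, P. 2021. A blind block term decomposition of high order tensors. In *AAAI*.

Chandra, P.; Garg, A.; Kayal, N.; Mittal, K.; and Sinha, T. 2024. Learning arithmetic formulas in the presence of noise: A general framework and applications to unsupervised learning. In *ITCS*.

De Lathauwer, L. 2008. Decompositions of a higher-order tensor in block terms, Part II: Definitions and uniqueness. *SIAM J. Matrix Anal. Appl.* 30(3).

Decelle, A.; Krzakala, F.; Moore, C.; and Zdeborová, L. 2011. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E* 84.

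Franks, C.; Oliveira, R.; Ramachandran, A.; and Walter, M. 2021. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *arXiv:2110.07583*.

James, A. T. 1954. Normal multivariate analysis and the orthogonal group. *Ann. Math. Statist.* 25(1).

Kunisky, D.; Wein, A. S.; and Bandeira, A. S. 2019. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. *arXiv:1907.11636*.

Lancien, C.; and Youssef, P. 2023. A note on quantum expanders. *arXiv:2302.07772*.

Maehara, T.; and Murota, K. 2011. Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.* 32(2).

Massoulié, L. 2014. Community detection thresholds and the weak Ramanujan property. In *STOC*.

Meckes, E. S. 2019. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

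Mossel, E.; Neeman, J.; and Sly, A. 2015. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.

Nica, A.; and Speicher, R. 2006. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press.

Perry, A.; Wein, A. S.; and Bandeira, A. S. 2020. Statistical limits of spiked tensor models. *Ann. Inst. Henri Poincaré Probab. Stat.* 56(1).

Richard, E.; and Montanari, A. 2014. A statistical model for tensor PCA. In *NIPS*.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12(4).

Zhang, A.; and Xia, D. 2018. Tensor SVD: Statistical and computational limits. *IEEE Trans. Inform. Theory* 64(11).
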